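# Non-monotone direct search has polynomial complexity on non-smooth functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-$M$ non-monotone direct search tests a trial point against the largest of the last $M$ accepted objective values. Its known complexity bounds require a smooth objective and do not improve on those of monotone direct search. We show that without smoothness the memory makes an exponential difference. With one Gaussian direction per iteration, the usual stepsize update, and suitable parameters, the method reaches a $(\delta,\epsilon)$-Goldstein stationary point of any $L$-Lipschitz function that is bounded below in polynomially many evaluations, with high probability. Up to logarithmic factors, a memory polynomial in the dimension $n$ and in $L/\epsilon$ suffices. With a longer memory and a raised initial reference value, the bound is nearly linear in $n$. In contrast, for each fixed $M$, including the monotone case, there is a convex valley with $L/\epsilon=\mathcal O(n)$ on which every stepsize rule needs exponentially many evaluations. The upper bounds rest on an energy inequality for the distribution of the iterates, which takes the place of the usual lower bound on the probability of success.

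## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where only values of $f$ can be computed. The function is $L$-Lipschitz and bounded below by $f^*$. It need not be differentiable or convex.

Let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients of $f$ at points within distance $\delta$ of $x$. Following [10, 22], we call $x$ *stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$. For an algorithm with iterates $X_k$, the quantity of interest is
$$T_{\delta,\epsilon}=\inf\{k\ge0: X_k\text{ is stationary}\}.$$

Direct search based on probabilistic descent [11] tries a random step and keeps it if $f$ decreases sufficiently. It enlarges the stepsize after a success and reduces it after a failure. This works for smooth functions because a short step succeeds with constant probability. Near the floor of a sharp valley, that probability can be exponentially small in $n$.

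Narrow valleys also motivated the non-monotone rule of Grippo, Lampariello, and Lucidi [13]. Ding, Tran, and Vicente [5] analyzed this rule in direct search and recovered the monotone rate $\mathcal O(\epsilon^{-2})$ for smooth functions. They asked for which geometries non-monotone acceptance is provably better. We show that it makes the whole Lipschitz class tractable for their method, whereas the monotone method fails on a norm.

### 1.1 Literature review

The classical theory of direct search for Lipschitz functions is asymptotic and relies on dense sets of directions; see [2] and the survey [8]. Garmanjani and Vicente [9] obtained complexity bounds by applying direct search to smoothed versions of $f$.

The published bounds known to us for direct search on $f$ itself are exponential in $n$. Palmieri, Rinaldi, and Shashaani [21] poll enough directions to hit a descent cone, which costs a factor $\epsilon^{1-n}$. Greenstein and Hallak [12, Appendix F] obtain an exponential bound for a random exploration step. Premature convergence on sharp ridges is also a familiar difficulty for evolution strategies [23].

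Methods that estimate gradients of a smoothed objective do have polynomial complexity [19]. Kornowski and Shamir [17] need $\mathcal O(nL^2(f(x_0)-f^*)\delta^{-1}\epsilon^{-3})$ evaluations. Our bounds are larger. They concern what the acceptance rule achieves without any gradient estimate.

Several ideas from other areas enter our analysis.

- Random walks in convex bodies give polynomial algorithms for convex optimization [15]. Counting only accepted steps, and weighting points by their acceptance probability, comes from the speedy walk of [16].
- Our energy estimate is in the spirit of Davies' method of exponential weights [4] and of the time-reversal argument of Lyons and Zheng [20].
- For large stepsizes, the sufficient decrease term acts as a threshold that tightens after successes and relaxes after failures. This is the mechanism of the old bachelor acceptance heuristic [14], a variant of threshold accepting [7].

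### 1.2 Our contributions

Write $K=L/\epsilon$, and let $G\ge1$ satisfy $f(x_0)-f^*\le GL\delta$. We prove three results for the max-$M$ method of [5] with Gaussian directions.

1. **Sliding memory (Theorem 4.5).** From a slightly perturbed starting point, a memory $M=\widetilde{\mathcal O}(\operatorname{poly}(n,K))$ gives $T_{\delta,\epsilon}=\widetilde{\mathcal O}(G\operatorname{poly}(n,K))$ with high probability.
2. **Long memory (Theorem 4.6).** Suppose that the memory covers the whole run and is initialized above $f(x_0)$. Then $T_{\delta,\epsilon}=\widetilde{\mathcal O}(nK^{10}G)$ with high probability, from any starting point.
3. **Short memory (Theorem 5.2).** If $n\ge60$ and $K\ge50\cdot36^Mn$, there is a convex function on which $T_{\delta,\epsilon}>e^{n/4}$ with probability at least $1/2$, for every stepsize rule.

To our knowledge, these are the first polynomial bounds for max-$M$ direct search on non-smooth functions, and the first exponential separation from its monotone version. We have not optimized the exponents.

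## 2 Energy design for max-$M$ non-monotone direct search

**Algorithm 1 (max-$M$ direct search with Gaussian directions).**

1. Choose an integer $M\ge1$, $c>0$, $X_0$, $\Delta_0>0$, $\theta\in(0,1)$, $\gamma>1$, and $\bar f\ge f(X_0)$. The memory holds $f(X_0)$ and $M-1$ older copies of $\bar f$.
2. For $k=0,1,\dots$, draw $D_k\sim N(0,I_n)$ and let $R$ be the largest value in the memory.
   - If $f(X_k+\Delta_kD_k)\le R-c\Delta_k^2$, set $X_{k+1}=X_k+\Delta_kD_k$ and $\Delta_{k+1}=\gamma\Delta_k$. Replace the oldest value in the memory by $f(X_{k+1})$.
   - Otherwise, set $X_{k+1}=X_k$ and $\Delta_{k+1}=\theta\Delta_k$.

For $\bar f=f(X_0)$ this is Algorithm 2 of [5], except that the directions are not normalized. The case $M=1$ is monotone direct search. Each iteration uses one evaluation.

We index the run by its successes. Let $z_0=X_0,z_1,\dots$ be the accepted points. *Step $j$* is the successful move from $z_j$ to $z_{j+1}$, and $\sigma_j$ is its stepsize. With the convention $f(z_i)=\bar f$ for $i<0$, the reference value at $z_j$ is
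$$R_j=\max\{f(z_j),\dots,f(z_{j-M+1})\}.$$
It is non-increasing in $j$. Write $\gamma=e^a$ and $\theta=e^{-b}$, and let $q_j$ be $b$ times the number of failures at $z_j$. Then
$$f(z_{j+1})\le R_j-c\sigma_j^2,\qquad \ln\frac{\sigma_j}{\sigma_i}=a(j-i)-\sum_{l=i+1}^jq_l. \tag{2.1}$$

The main task is to keep the stepsize from collapsing. The standard argument bounds the success probability from below at every non-stationary point, and no useful bound of that kind holds here. We show instead that points with small success probability are rarely visited.

While $R_j$ is constant, the iterates perform an almost reversible random walk in a sublevel set. Near a non-stationary point, this set is closed under translation in some direction $v$, so rejections push the walk along $v$. The time-reversed walk is pushed along $v$ too, and a path cannot drift the same way in both directions of time.

To quantify this, let $u_j(x,\tau)$ be the density of making a trial from $z_j=x$ with stepsize $\tau$, and let $p_j(x,\tau)$ be its success probability. We follow the energy
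$$E_j=\sum_\tau\int u_j(x,\tau)^2\,p_j(x,\tau)\,dx .$$
It hardly grows, even if paths receive extra weight whenever they visit a point with small success probability. Paths with many such visits must therefore be unlikely.

## 3 Stepsize control away from stationary points

### 3.1 Assumptions and preliminary facts

The next two assumptions hold throughout Sections 3 and 4. The second collects the relations between parameters, and each theorem will verify it.

**Assumption 3.1.** The function $f$ is $L$-Lipschitz and bounded below by $f^*$. After enlarging $L$ if necessary, $K=L/\epsilon\ge2$.

**Assumption 3.2.** We have $M\ge2$, and $a/b$ is an integer. There are integers $\ell,N,T$ and numbers $\bar\Delta>0$ and $p_*\in(0,1)$ such that, with
$$\rho=\sqrt n+2\sqrt\ell,\qquad S=c\bar\Delta/L,\qquad \lambda=32aKS,$$
the number $\ell$ exceeds a sufficiently large absolute constant and
$$\max\{K,\ell,N,S,1/p_*\}\le T\le e^{\ell/10},\quad N\ge n,\quad \bar\Delta\le\frac{\delta}{N\ell},\quad S\ge80\rho,\quad\lambda\le1 .$$

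For a stepsize $\sigma$, put $\sigma^+=\gamma\sigma/\theta$. Assumption 3.2 gives $b\le a\le1/10$ and
$$\sigma^+\le\tfrac43\sigma,\qquad L\rho(\sigma^+-\sigma)\le\lambda\epsilon\sigma/2. \tag{3.1}$$
We also define
$$\mu=\frac1{8K\ell},\qquad\kappa=2\mu^2,\qquad\eta=\frac{2\lambda^2}\kappa+12p_*,\qquad B=nK^2\ell^4 .$$
The weight of a point with success probability $p$ will be
$$\omega(p)=\min\{1,p_*/p\}\,h(p),\qquad\text{where } h(p)=\min\Big\{\rho,\max\big\{1,\sqrt{\ln(1/p)}\big\}\Big\}.$$

Let $D\sim N(0,I_n)$, and let $\Phi$ be the standard normal distribution function. We use three standard facts; see [18] for the first two.

- *Concentration.* If $\varphi$ is $\Lambda$-Lipschitz and $t\ge0$, then $P(\varphi(D)\ge E\varphi(D)+\Lambda t)\le e^{-t^2/2}$. In particular, $P(\|D\|>\rho)\le e^{-2\ell}\le p_*/2$.
- *Isoperimetry.* If $P(D\in A)=\Phi(t)$ and $s\ge0$, then $P(\operatorname{dist}(D,A)\le s)\ge\Phi(t+s)$.
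- *Shift formula.* For a unit vector $v$ and $\varphi\ge0$, $E[\varphi(D)e^{t\langle v,D\rangle}]=e^{t^2/2}E\varphi(D+tv)$.

Call $g:\mathbb R^n\to\mathbb R$ *slanted* along a unit vector $v$ if it is $L$-Lipschitz and $g(y+sv)\le g(y)-\epsilon s$ for all $y$ and all $s\ge0$.

**Lemma 3.1.** If $x$ is not stationary, then $f$ agrees with a slanted function on the closed ball of radius $\delta$ about $x$.

**Proof.** Let $w$ be the element of least norm in $\partial_\delta f(x)$, and let $v=-w/\|w\|$. Then $\partial_\delta f(x)$ lies in $\{\xi:\|\xi\|\le L,\ \langle\xi,v\rangle\le-\epsilon\}$. Let $s$ be the support function of this set. Lebourg's mean value theorem [3, Theorem 2.3.7] gives $f(y)-f(y')\le s(y-y')$ on the ball. Hence the McShane extension
$$g(y)=\min_{\|y'-x\|\le\delta}\{f(y')+s(y-y')\}$$
equals $f$ there. It satisfies $g(y+d)-g(y)\le s(d)$, where $s(d)\le L\|d\|$ and $s(v)\le-\epsilon$. $\square$

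### 3.2 A one-step inequality

The following inequality is the core of the analysis.

**Lemma 3.2.** Let $g$ be slanted, $\sigma>0$, and $t,t'\in\mathbb R$. Let $u\ge0$ vanish outside $\{g\le t+\lambda\epsilon\sigma/2\}$. Put
$$p(y)=P(g(y+\sigma^+D)\le t),\qquad V(y)=E\big[u(y+\sigma D)\mathbf 1_{\{\|D\|\le\rho\}}\big].$$
Then
$$\int_{\{g\le t'\}}e^{\kappa\omega(p(y))}\frac{V(y)^2}{p(y)}\,dy\le e^{\kappa\eta}\int u(x)^2P(g(x+\sigma D)\le t')\,dx .$$

**Proof.** Let $g$ be slanted along $v$. Put $w=\mu\sigma v$, $p_0=p(y)$, and $p_1=p(y-w)$, so that $0<p_1\le p_0$.

*Decay of $p$.* We first show that
$$p_1/p_0\le e^{-\mu h(p_0)/(2K)}\qquad\text{if }p_0\le1/2. \tag{3.2}$$
The set of directions defining $p_0$ contains the $s$-neighborhood of the set defining $p_1$, where $s=\mu\sigma/(K\sigma^+)\ge3\mu/(4K)$. Write $p_0=\Phi(-x)$ with $x\ge0$. The hazard function $H(x)=\Phi'(x)/\Phi(-x)$ is increasing, so isoperimetry gives
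$$p_1\le\Phi(-x-s)\le p_0e^{-sH(x)}.$$
Moreover, $H(x)\ge\sqrt{2/\pi}$ and $H(x)\ge x$. Hence $\ln(1/p_0)\le\ln2+xH(x)\le\frac94H(x)^2$. Thus $H(x)\ge\frac23h(p_0)$, which proves (3.2).

*Two bounds on $V$.* Put $U(y)=E\,u(y+\lambda\sigma v+\sigma D)^2$ and
$$A=\{d:\|d\|\le\rho,\ g(y+\sigma d)\le t+\lambda\epsilon\sigma/2\}.$$
For $\nu\ge0$, apply Cauchy–Schwarz with the weights $e^{\pm(\lambda+\nu)\langle v,D\rangle}$, and then the shift formula. This gives
$$V(y)^2\le e^{(\lambda+\nu)^2}\,U(y+\nu\sigma v)\,P(D-(\lambda+\nu)v\in A).$$
If $d=D-(\lambda+\nu)v\in A$, then (3.1) yields
$$g(y-\nu\sigma v+\sigma^+D)\le g(y+\sigma^+d)-\lambda\epsilon\sigma\le t .$$
The last probability is therefore at most $p(y-\nu\sigma v)$. Taking $\nu=0$ and $\nu=\mu$, we obtain
$$V(y)^2\le e^{2\lambda^2}p_0U(y),\qquad V(y)^2\le e^{2\lambda^2+\kappa}p_1U(y+w). \tag{3.3}$$

*Combining the bounds.* Let $\alpha(p)=\min\{1,p_*/p\}^{1-1/\ell}$ and $h=h(p_0)$. Since $\omega(p_0)\le\alpha(p_0)h$, convexity of the exponential gives
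$$e^{\kappa\omega(p_0)}\le(1-\alpha(p_1))+Z,\qquad Z=\alpha(p_1)+\alpha(p_0)(e^{\kappa h}-1).$$
The function $\alpha(p)p^{1-1/\ell}$ is non-decreasing, so
$$e^\kappa Z\,\frac{p_1}{p_0}\le\alpha(p_0)e^{2\kappa h}\Big(\frac{p_1}{p_0}\Big)^{1/\ell}\le\alpha(p_0)+12\kappa p_* .$$
For $p_0\le1/2$, the last inequality follows from (3.2) and $\mu/(2K\ell)=2\kappa$. For $p_0>1/2$, it follows from $h=1$ and $\alpha(p_0)\le(2p_*)^{1-1/\ell}\le2ep_*$.

Use the first bound of (3.3) on the term $1-\alpha(p_1)$ and the second on $Z$. The integrand in the lemma is then at most
$$e^{2\lambda^2}\Big[\big(1-\alpha(p(y-w))\big)U(y)+\big(\alpha(p(y))+12\kappa p_*\big)U(y+w)\Big].$$
The set $\Omega=\{g\le t'\}$ satisfies $\Omega+sv\subseteq\Omega$ for $s\ge0$. Integrate over $\Omega$ and change variables from $y$ to $y+w$ in the second term. The terms containing $\alpha$ cancel, leaving at most
$$e^{2\lambda^2}(1+12\kappa p_*)\int_\Omega U(y)\,dy\le e^{\kappa\eta}\int_\Omega E\,u(y+\sigma D)^2\,dy .$$
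By the symmetry of $D$, this is the claimed bound. $\square$

### 3.3 Runs with prescribed reference values

We next consider a *model run*. It is specified by a slanted function $g$, a point $z_0$, a stepsize $\sigma_0$, and deterministic numbers $r_1,r_2,\dots$. Its first trial $z_1=z_0+\sigma_0D$ is accepted unconditionally. It then follows Algorithm 1 on $g$, using $r_j$ as the reference value at $z_j$. Put
$$p_j(y,\tau)=P(g(y+\tau D)\le r_j-c\tau^2),\qquad\omega_j=\omega\big(p_j(z_j,\sigma_{j-1}^+)\big).$$
Call step $j$ *balanced* if
$$\sigma_j\le\bar\Delta\qquad\text{and}\qquad g(z_j)\le r_{j+1}-c(\sigma_j^+)^2+\lambda\epsilon\sigma_j/2. \tag{3.4}$$
The second condition says that the reverse step would almost be accepted.

Let $\mathcal A_m$ be the event that $z_m$ is reached within $T$ trials and that, for each $0\le j<m$,
$$\text{step }j\text{ is balanced},\qquad\sigma_j\le e\sigma_0,\qquad\|z_{j+1}-z_j\|\le\rho\sigma_j. \tag{3.5}$$

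**Lemma 3.3.** For $1\le m\le T$,
$$P\Big(\mathcal A_m\text{ and }\sum_{j=1}^m\omega_j>B+\eta m\Big)\le e^{-\ell}.$$

**Proof.** All stepsizes lie in $\sigma_0\theta^{\mathbb Z}$. Sums and products over stepsizes refer to this set.

Give a path the weight $\Pi_j=\exp(\frac\kappa2\sum_{i=1}^j\omega_i)$ if its steps $0,\dots,j-1$ satisfy (3.5), and weight zero otherwise. Let $F_j(y,\sigma)$ be the weighted density of $(z_j,\sigma_{j-1})$. The weighted density of making a trial from $z_j=y$ with stepsize $\tau$ is
$$u_j(y,\tau)=\sum_{\sigma:\,\sigma^+>\tau}F_j(y,\sigma)Q(\sigma,\tau),\qquad Q(\sigma,\tau)=\prod_{\tau<\tau'<\sigma^+}(1-p_j(y,\tau')).$$
Telescoping downwards and upwards gives
$$\sum_{\tau:\,\tau<\sigma^+}Q(\sigma,\tau)p_j(y,\tau)\le1,\qquad\sum_{\sigma:\,\sigma^+>\tau}Q(\sigma,\tau)p_j(y,\sigma^+)\le1. \tag{3.6}$$
Define
$$E_j=\sum_\tau\int u_j(y,\tau)^2p_j(y,\tau)\,dy,\qquad E_j'=\sum_\sigma\int\frac{F_j(y,\sigma)^2}{p_j(y,\sigma^+)}\,dy .$$
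Cauchy–Schwarz and the second inequality in (3.6) give
$$u_j(y,\tau)^2\le\sum_{\sigma:\,\sigma^+>\tau}\frac{F_j(y,\sigma)^2\,Q(\sigma,\tau)}{p_j(y,\sigma^+)}.$$
The first inequality in (3.6) then yields $E_j\le E_j'$.

Let $\bar u_j$ be $u_j$ restricted to the pairs satisfying (3.4). For $j\ge1$,
$$F_{j+1}(y,\sigma)\le e^{\kappa\omega(p_{j+1}(y,\sigma^+))/2}\,\mathbf 1_{\{g(y)\le r_j-c\sigma^2\}}\,E\big[\bar u_j(y+\sigma D,\sigma)\mathbf 1_{\{\|D\|\le\rho\}}\big].$$
Apply Lemma 3.2 for each $\sigma$, with $t=r_{j+1}-c(\sigma^+)^2$ and $t'=r_j-c\sigma^2$. This gives $E'_{j+1}\le e^{\kappa\eta}E_j$.

For $j=1$ only $\sigma=\sigma_0$ occurs. Using $Q\le1$, (3.6), and $\omega\le\rho$, we get
$$E_1\le\int F_1(y,\sigma_0)^2dy\le e^{\kappa\rho}(4\pi\sigma_0^2)^{-n/2}\le\sigma_0^{-n}.$$
Consequently $\sum_\sigma\int F_m^2\le e^{\kappa\eta m}\sigma_0^{-n}$.

On $\mathcal A_m$, the stepsize $\sigma_{m-1}$ takes at most $T$ values, and $z_m$ lies in a fixed cube of side $2eT\rho\sigma_0$. By Cauchy–Schwarz,
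$$E[\Pi_m\mathbf 1_{\mathcal A_m}]\le\big(T(2eT\rho)^ne^{\kappa\eta m}\big)^{1/2}\le e^{(n\ell+\kappa\eta m)/2}.$$
Markov's inequality finishes the proof, since $\kappa B=n\ell^2/32\ge n\ell+2\ell$. $\square$

We now convert the weights into bounds on the stepsize reductions. Part (ii) below is much stronger than part (i). The reason is that reducing a large stepsize also relaxes the acceptance threshold substantially.

**Lemma 3.4.** With probability at least $1-2Te^{-\ell}$, the following hold for every $m\le T$ for which $\mathcal A_m$ occurs.

(i) If $20b\ell\rho^2\le p_*$, then $\sum_{j=1}^m\min\{q_j,1\}\le B+\eta m$.

(ii) If $\sigma_0,\dots,\sigma_{m-1}\ge\bar\Delta/4$, then $\sum_{j=1}^mq_j\le\big(80/S+2b\ell/p_*\big)(B+\eta m)$.

**Proof.** A given sequence of trials whose success probabilities sum to more than $\ell$ fails entirely with probability at most $e^{-\ell}$. We may therefore assume two things. First, $\sum_{j\le m}\omega_j\le B+\eta m$ whenever $\mathcal A_m$ occurs. Second, for each $j\le T$, the success probabilities of the failed trials at $z_j$ sum to at most $\ell$.

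Fix $j\le m$, and write $\sigma=\sigma_{j-1}$, $p=p_j(z_j,\sigma^+)$, and $h=h(p)$. The $i$-th trial at $z_j$ has stepsize $\sigma^+e^{-ib}$.

(i) If $p<p_*$, then $\omega_j\ge1$. Let $p\ge p_*$ and $\tau=\sigma^+e^{-x}$ with $0\le x\le1/(4\rho^2)$. On the ball of radius $\rho\sigma^+$, the density of $\tau D$ is at least $\exp(-\rho^2(e^{2x}-1)/2)\ge1/2$ times that of $\sigma^+D$. Hence $p_j(z_j,\tau)\ge p/4$. This covers at least the first $\lfloor5\ell/p_*\rfloor$ trials, so at most $4\ell/p$ trials fail. Thus $q_j\le4b\ell/p\le p_*/p\le\omega_j$.

(ii) Here $c\sigma^+\ge SL/4\ge20L\rho$. For $\tau\le\sigma^+$ and $\|d\|\le\rho$, it follows that
$$g(z_j+\tau d)+c\tau^2\le g(z_j+\sigma^+d)+c(\sigma^+)^2 .$$
If $p\ge p_*$, every trial therefore succeeds with probability at least $p/2$. In this case $q_j\le2b\ell/p\le(2b\ell/p_*)\omega_j$.

Now let $p<p_*$, so that $\omega_j=h$. Put $\psi(\tau)=Eg(z_j+\tau D)+c\tau^2-r_j$. Concentration gives $\psi(\sigma^+)\le L\sigma^+\sqrt{2\ln(1/p)}$, and (3.5) for step $j-1$ gives $\psi(\sigma^+)\le3L\rho\sigma^+$. Hence $\psi(\sigma^+)\le3Lh\sigma^+$.

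If $\tau\le\sigma^+e^{-80h/S}$, then $\sigma^+-\tau\ge40h\sigma^+/S$, and
$$\psi(\tau)\le\psi(\sigma^+)-(\sigma^+-\tau)(c\sigma^+-L\sqrt n)\le3Lh\sigma^+-5Lh\sigma^+\le-2L\tau .$$
By concentration, such trials succeed with probability at least $1/2$. Therefore $q_j\le80h/S+2b\ell$. Summing over $j$ proves both claims. $\square$

### 3.4 Consequences for Algorithm 1

Let $J$ be the number of successes in iterations $0,\dots,T-1$. A step of Algorithm 1 is *balanced* if (3.4) holds with $f$ and $R_{j+1}$ in place of $g$ and $r_{j+1}$.

An interval $[i,j]$ of indices is *settled* if, for each $l\in(i,j]$, the maximum defining $R_l$ is attained at an index at most $i$. On such an interval, the reference values are known in advance at $z_i$. Subintervals of a settled interval are settled.

**Lemma 3.5.** There is an event $\mathcal G$ of probability at least $1-3T^2e^{-\ell}$ on which $\|D_k\|\le\rho$ for all $k<T$, and on which the following holds if $T_{\delta,\epsilon}>T$.

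Let $[i,j]$ be settled, with $0\le i\le j<J$ and $m=j-i\le N$. Suppose that steps $i,\dots,j-1$ are balanced and have stepsizes at most $e\sigma_i$. Then statements (i) and (ii) of Lemma 3.4 hold with all indices shifted by $i$.

**Proof.** By concentration and a union bound, with probability at least $1-e^{-\ell}$ every $I\subseteq\{0,\dots,T-1\}$ satisfies
$$\Big\|\sum_{k\in I}D_k\Big\|\le\sqrt{n|I|}+2|I|\sqrt\ell. \tag{3.7}$$
Indeed, there are at most $T^s$ sets of size $s$, and each violates (3.7) with probability at most $e^{-2s\ell}$.

At each iteration $k<T$ with $X_k$ non-stationary, start a model run from $(X_k,\Delta_k)$. Use the function of Lemma 3.1, whose construction is Borel in $X_k$, and the directions $D_k,D_{k+1},\dots$. For $l<M$, let $r_l$ be the largest value now in the memory that would remain after $l$ more successes. Put $r_l=f(X_k)$ for $l\ge M$. These data are determined by the past, so Lemma 3.4 applies conditionally. Let $\mathcal G$ be the event that (3.7) holds and that all these runs satisfy Lemma 3.4.

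Now take the model run that starts with step $i$. Each trial made from $z_{i+1},\dots,z_j$ differs from $z_i$ by a combination of at most $N+1$ directions, with coefficients in $[0,\gamma\bar\Delta]$. By (3.7) and convexity of the norm, it lies within $N\ell\bar\Delta\le\delta$ of $z_i$. Since $[i,j]$ is settled, the two runs see the same function values and reference values through step $j$. They therefore coincide, and $\mathcal A_m$ occurs. $\square$

**Lemma 3.6.** Let $h_0=c(8a\bar\Delta)^2$.

(a) Step $j$ is balanced if $\sigma_j\le8a\bar\Delta$. It is also balanced if $j\ge1$, $\sigma_j\le\bar\Delta$, and $R_{j-1}-R_{j+1}\le h_0$.

(b) On $\mathcal G$, suppose that $\sigma_j\ge\bar\Delta/4$ and $R_j-R_{j+1}\le h_0$. Then $\Delta_k\ge e^{-1/4}\min\{\sigma_j,\bar\Delta\}$ for all $k\le T$ at which the algorithm is at $z_{j+1}$.

**Proof.** (a) Note that $\lambda\epsilon\sigma_j/2=16ac\bar\Delta\sigma_j$. Since $M\ge2$, we have $f(z_j)\le R_{j+1}$. If $\sigma_j\le8a\bar\Delta$, then $c(\sigma_j^+)^2\le16ac\bar\Delta\sigma_j$, which proves the first claim.

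For the second, we may assume $\sigma_j>8a\bar\Delta$, so that $h_0\le8ac\bar\Delta\sigma_j$. From (2.1) and $\sigma_{j-1}\ge e^{-a}\sigma_j$,
$$f(z_j)-R_{j+1}+c(\sigma_j^+)^2\le h_0+c(e^{4a}-e^{-2a})\sigma_j^2\le16ac\bar\Delta\sigma_j .$$

(b) Put $\sigma=\min\{\sigma_j,\bar\Delta\}$. Then $c\sigma\ge20L\rho$ and $h_0\le L\bar\Delta\le L\rho\sigma$. For $\tau\le0.9\sigma$ and $\|d\|\le\rho$,
$$f(z_{j+1}+\tau d)+c\tau^2\le R_{j+1}+h_0+L\rho\sigma-0.19c\sigma^2\le R_{j+1}.$$
Every such trial succeeds, and $0.9\theta\ge e^{-1/4}$. $\square$

## 4 Non-monotone direct search for Lipschitz functions

Fix $x_0$ and $G\ge1$ with $f(x_0)-f^*\le GL\delta$. Let $\ell$ be any integer with
$$\ell\ge C_0\ln(nKG),$$
where $C_0$ is a sufficiently large absolute constant.

### 4.1 Max-$M$ direct search with a sliding memory

Put $W=\lceil nK^2\ell^8\rceil$ and choose
$$\begin{gathered}M=W^7,\qquad\gamma=e^{W^{-5}},\qquad\theta=e^{-W^{-7}},\qquad c=W^8L/\delta,\\ \Delta_0=\delta W^{-7},\qquad X_0\sim N(x_0,\Delta_0^2I),\qquad\bar f=f(X_0).\end{gathered}\tag{4.1}$$
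Assumption 3.2 holds with $\bar\Delta=\Delta_0$, $N=W^6$, $p_*=W^{-6}$, and $T=\lceil GW^{25}\rceil$. For these values,
$$S=W,\quad\eta\le13W^{-6},\quad\ell^3B\le W/\ell,\quad20b\ell\rho^2\le p_*,\quad h_0=64L\delta W^{-16}.$$

Lemma 3.4(i) controls only the truncated quantities $\min\{q_j,1\}$. The next lemma, proved in Appendix A, bounds the reduction at a single point. Write $y_j=\ln(\sigma_j/\bar\Delta)$ and $y_{-1}=0$.

**Lemma 4.1.** With probability at least $1-3(T+1)e^{-\ell}$, the following holds if $T_{\delta,\epsilon}>T$. Whenever the algorithm is at $z_j$ at an iteration $k\le T$,
$$\ln(\Delta_k/\bar\Delta)\ge\min\{y_{j-1},0\}-8\ell^2 .$$

The next lemma shows that the max-$M$ reference values are predictable, apart from one interruption per window.

**Lemma 4.2.** If $j-i\le M$ and $[i,j]$ is not settled, there is $s\in(i,j]$ such that $[i,s-1]$ and $[s,j]$ are settled.

**Proof.** Let $s$ be the first index for which $[i,s]$ is not settled. Then $R_s=f(z_{s'})$ for some $s'\in(i,s]$. This value stays in the memory through index $s'+M-1\ge j$. Since the reference values are non-increasing, $R_l=f(z_{s'})$ for all $l\in[s,j]$. $\square$

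In the next two lemmas, we assume that $T_{\delta,\epsilon}>T$ and that $\mathcal G$ and the event of Lemma 4.1 both occur.

**Lemma 4.3.** Let $0\le i\le j<J$, and let steps $i,\dots,j-1$ be balanced.

(a) We have $y_j\ge y_i+(j-i)/(2N)-W/2$.

(b) If $[i,j]$ is settled and $y_l\ge-1$ for $i\le l<j$, then $y_j\ge y_i-1/10$.

Moreover, $y_j\ge-W$ for every $j<J$.

**Proof.** Lemma 4.1 gives $q_l\le\ell^3$ for $i<l\le j$. Suppose first that $[i,j]$ is settled. On any subinterval $[s,t]$ to which Lemma 3.5 applies, part (i) and (2.1) give
$$y_t-y_s\ge a(t-s)-\ell^3(B+\eta(t-s))\ge\frac a2(t-s)-\frac W\ell. \tag{4.2}$$
Put $i_0=i$, and let $i_{r+1}$ be the first index $l>i_r$ with $y_l>y_{i_r}+1$. Since $aN=W$, (4.2) shows that $i_{r+1}\le i_r+N$ whenever $i_r+N\le j$. Applying (4.2) from the last $i_r\le j$ gives
$$y_j\ge y_i+\lfloor(j-i)/N\rfloor-W/\ell. \tag{4.3}$$
In case (b), use part (ii) on this last interval instead. Its factor is $(80+2\ell)/W$. The product of this factor with $B$ is at most $1/10$, and its product with $\eta$ is at most $a$. This proves (b).

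If $j-i\le M$, then Lemma 4.2, (4.3), and Lemma 4.1 give
$$y_j\ge y_i+\frac{j-i-1}N-2-\frac{2W}\ell-8\ell^2\ge y_i+\frac{j-i}N-\frac W2 .$$
Cutting a general interval into pieces of length $M=WN$ and one shorter piece proves (a).

For the last claim, we may assume $\sigma_j\le8a\bar\Delta$. Take the smallest $i$ such that $\sigma_i,\dots,\sigma_j\le8a\bar\Delta$. These steps are balanced by Lemma 3.6(a), and Lemma 4.1 gives $y_i\ge\ln(8a)-8\ell^2$. Part (a) then yields $y_j\ge-W$. $\square$

A single tiny step in each window could still keep $R_j$ almost constant. The next lemma excludes this. If $R_j$ stalls, the stepsize grows to $\bar\Delta$ and then stays large for a full window.

**Lemma 4.4.** If $i+5M<J$, then $R_{i+5M}\le R_i-h_0$.

**Proof.** Suppose not. By Lemma 3.6, every $l$ with $i<l<i+5M$ has two properties. If $y_l\le0$, then step $l$ is balanced. If $y_l\ge-1$, then
$$y_{l+1}\ge\min\{y_l,0\}-1/4. \tag{4.4}$$
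If $y_l\le0$ throughout $[i+1,i+3M+2]$, Lemma 4.3 would give
$$y_{i+3M+2}\ge-W+\frac{3M+1}{2N}-\frac W2>0.$$
Hence $y_s>0$ for some $s$ in that interval.

We claim that $y_l\ge-1$ for $s\le l<s+M$. Otherwise, let $j$ be the first violation, and let $t\in[s,j)$ be the last index before $j$ with $y_t>0$. By (4.4), $y_{t+1}\ge-1/4$. Steps $t+1,\dots,j-1$ are balanced, and Lemma 4.2 splits $[t+1,j]$ into at most two settled intervals. Use Lemma 4.3(b) on each of them and (4.4) between them. This gives
$$y_j\ge-\tfrac14-\tfrac1{10}-\tfrac14-\tfrac1{10}>-1,$$
a contradiction.

By (2.1), all $M$ values $f(z_{s+1}),\dots,f(z_{s+M})$ are therefore at most $R_i-c\bar\Delta^2/9$. Hence $R_{i+5M}\le R_{s+M}\le R_i-h_0$, contrary to our assumption. $\square$

**Theorem 4.5 (sliding memory).** Let Assumption 3.1 hold, and run Algorithm 1 with the parameters (4.1). With probability at least $1-e^{-\ell/2}$,
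$$T_{\delta,\epsilon}\le\lceil GW^{25}\rceil,\qquad\text{where }W=\lceil nK^2\ell^8\rceil .$$

**Proof.** The event $\mathcal G$, the event of Lemma 4.1, and the event $\|X_0-x_0\|\le\rho\Delta_0\le\delta$ hold together with probability at least $1-e^{-\ell/2}$. Suppose that they hold and that $T_{\delta,\epsilon}>T$.

Since $R_0-f^*\le2GL\delta$, Lemma 4.4 gives
$$J\le5M(1+2GL\delta/h_0)\le GW^{23}/4.$$
Lemmas 4.1 and 4.3 give $aJ-b(T-J)=\ln(\Delta_T/\Delta_0)\ge-2W$. Therefore
$$T\le(1+W^2)J+2W^8<GW^{25},$$
a contradiction. $\square$

The parameters $M$, $\gamma$, and $\theta$ depend on $\delta$ and on the initial gap only through the logarithmic factor $\ell$.

### 4.2 Max-$M$ direct search with a long memory

Much of the cost in Theorem 4.5 comes from recovering from small stepsizes. This cost disappears if the reference value starts high and never changes. The growth of $c\Delta_k^2$ then lowers the acceptance threshold by itself.

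Put $N=\lceil nK^6\ell^8\rceil$ and $T=\lceil GnK^{10}\ell^{15}\rceil$, and choose
$$\begin{gathered}M\ge T+2,\qquad\ln\gamma=\frac1{4GNK^4\ell^4},\qquad\ln\frac1\theta=\frac{\ln\gamma}{\ell^2},\qquad\Delta_0=\frac\delta{2N\ell},\\ c=GL\delta/\Delta_0^2,\qquad X_0=x_0,\qquad\bar f=f(x_0)+GL\delta .\end{gathered}\tag{4.5}$$

**Theorem 4.6 (long memory).** Let Assumption 3.1 hold, and run Algorithm 1 with the parameters (4.5). With probability at least $1-e^{-\ell/2}$,
$$T_{\delta,\epsilon}\le\lceil GnK^{10}\ell^{15}\rceil .$$

**Proof.** Take $\bar\Delta=2\Delta_0$ and $p_*=(K\ell)^{-4}$. Then $S=4GN\ell$, $\lambda=32(K\ell)^{-3}$, and $\eta\le10^5(K\ell)^{-4}$, and Assumption 3.2 holds. The factor in Lemma 3.4(ii) is $82/S=82aK^4\ell^3$. Hence
$$82\eta/S\le a/2,\qquad82B/S\le aN/4\le1/4. \tag{4.6}$$

Suppose that $\mathcal G$ occurs and that $T_{\delta,\epsilon}>T$. All reference values up to iteration $T$ equal $\bar f$, so every interval is settled. Also $c\sigma_j^2\le\bar f-f^*\le2c\Delta_0^2$, so $\sigma_j\le\sqrt2\Delta_0$.

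Since $f(z_0)=\bar f-c\Delta_0^2$, the proof of Lemma 3.6 applies at the start of the run, with $\sigma_{-1}=\Delta_0$ and $R_{-1}=\bar f$. Thus every step is balanced, and the stepsize at $z_0$ stays at least $e^{-1/4}\Delta_0$.

Suppose that $\sigma_i\ge e^{-1/4}\Delta_0$, so that every $\sigma_j$ is at most $e\sigma_i$. By induction on $j$, part (ii) in Lemma 3.5 and (4.6) give
$$\ln(\sigma_j/\sigma_i)\ge a(j-i)/2-aN/4\qquad\text{for }i\le j\le\min\{i+N,J-1\}.$$
The induction continues because this bound implies $\sigma_j\ge e^{-1/2}\Delta_0\ge\bar\Delta/4$.

Each block of $N$ successes therefore raises $\ln\sigma_j$ by at least $aN/4$. The total rise is less than $1$, so $J\le N+4/a\le5/a$. Lemma 3.6(b) gives $\Delta_T\ge\Delta_0/e$, and hence $b(T-J)\le aJ+1\le6$. It follows that
$$T\le7\ell^2/a=28GNK^4\ell^6<T,$$
a contradiction. $\square$

Theorem 4.6 also tolerates noise. Suppose that the acceptance test has an additive error $\zeta_k$ with $P(|\zeta_k|\ge t)\le\beta\Delta_k^2/t$ for all $t>0$, conditionally on the past and on $D_k$. This is the two-sided form of the tail bound used in [5].

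Drive the exact and noisy runs with the same directions, and let $X_k$ be non-stationary. By Lemma 3.1, the probability that $\|D_k\|\le\rho$ and that the trial value is within $t$ of the threshold is at most $t/(\epsilon\Delta_k)$. Optimizing over $t$ shows that noise adds at most $2T\sqrt{\beta\bar\Delta/\epsilon}$ to the failure probability. A polynomially small $\beta$ therefore suffices.

## 5 Short-memory direct search in a sharp valley

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and consider
$$f(t,y)=2\epsilon|t|+\frac L2\|y\|. \tag{5.1}$$
In this section $n\ge60$ and $K\ge4n$. The function (5.1) is an $L$-Lipschitz norm, and no point with $t>\delta$ is stationary. We work with $F=2f/L=4|t|/K+\|y\|$ and rescale the reference values accordingly.

The first lemma shows that accepted points cannot concentrate just below the reference value.

**Lemma 5.1.** Let $m=R-F(x)\ge0$, $\sigma>0$, and $0<\tau\le\max\{m,\sigma\}/3$. Put $x'=(t',y')=x+\sigma D$ and $H(t')=R-4|t'|/K$. Then
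$$P\big(|t'-t|\le\sigma\sqrt n,\ H(t')\ge n\tau,\ R-\tau<F(x')\le R\big)\le5P\big(F(x')\le R-\tau\big).$$

**Proof.** Condition on a value of $t'$ that satisfies the first two conditions, and write $H=H(t')$. Then $H\ge\|y\|+m-\sigma$.

Move each point of the shell $H-\tau<\|y'\|\le H$ radially inward by $\tau$. The image lies in $\{F\le R-\tau\}$, and the Jacobian is at least $(1-\frac1{n-1})^{n-2}\ge1/e$. The quantity $\|y'-y\|^2/2$ increases by at most
$$\tau(\|y\|-H+3\tau/2)\le\tau(\sigma-m+3\tau/2)\le\sigma^2/2.$$
The last inequality follows by treating $m\le\sigma$ and $m>\sigma$ separately. The Gaussian density thus decreases by a factor of at most $e^{1/2}$, and $e^{3/2}<5$. $\square$

**Theorem 5.2 (short memory).** Let $M\ge1$, $n\ge60$, and $K\ge50\cdot36^Mn$. Apply Algorithm 1 to (5.1) from $X_0=(t_0,y_0)$, with $t_0\ge K\delta$ and $f(X_0)\le\bar f\le10L\delta$. Allow $\Delta_k>0$ and $c\ge0$ to be chosen at each iteration by any rule that does not see $D_k$ or later directions. Then
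$$P(T_{\delta,\epsilon}>e^{n/4})\ge1/2 .$$

**Proof.** Call a trial *exceptional* if $|t'-t|>\Delta_k\sqrt n$ or $\|y'\|<\Delta_k\sqrt n/2$. The Gaussian measure of a ball of given radius is largest when the ball is centered at the mean [1]. Chernoff's bound then shows that a trial is exceptional with conditional probability at most
$$2e^{-n/2}+e^{3n/8}2^{-(n-1)}\le4e^{-0.3n}.$$
Let $T_0=\lfloor e^{n/4}\rfloor$, and let $U$ be the minimum of $T_0$ and the first exceptional iteration. Then $P(U<T_0)\le1/4$.

Let $A_k$ be the event that $k<U$ and iteration $k$ succeeds. On $A_k$ we have $\Delta_k\sqrt n/2\le\|y'\|\le20\delta$.

*A success is likely to lower the reference value.* Fix $k<T_0$. Let $R$ be the reference value at iteration $k$, and put $\tau_i=3^{-i}\Delta_k/\sqrt n$. Let $C_k$ be the event that:

- $k\le U$, $\Delta_k\le40\delta/\sqrt n$, and iteration $k$ succeeds with $F\le R-\tau_1$;
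- for $2\le i\le M$, the $i$-th success counted from iteration $k$, if it occurs before $U$, has $F\le R-\tau_i$.

We claim that $P(A_k)\le6^MP(C_k)$. Define $H$ from this $R$ as in Lemma 5.1. An accepted, non-exceptional trial with stepsize $\sigma$ satisfies $H(t')\ge\|y'\|\ge\sigma\sqrt n/2$. It also satisfies $H(t')\ge H(t)-\sigma\sqrt n$, and hence $H(t')\ge H(t)/3$. So the $i$-th success, if it occurs before $U$, has $H(t')\ge n\tau_i$.

Suppose that the first $i-1$ successes met their bounds. Lemma 5.1 then applies with $\tau=\tau_i$ to each trial for the $i$-th success. For $i=1$ we use $\tau_1\le\Delta_k/3$, and for $i>1$ we use $m\ge\tau_{i-1}=3\tau_i$.

If the acceptance threshold is at most $R-\tau_i$, no accepted point violates the bound. Otherwise, every point meeting the bound is accepted. In both cases, a non-exceptional success that violates the bound is at most five times as likely as a success that meets it.

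Hence the first condition in $C_k$ has probability at least $P(A_k)/6$. Each later condition holds with conditional probability at least $1/6$. This proves the claim.

*The total movement is small.* If $C_k$ occurs and all $M$ successes come before $U$, the reference value falls by at least $\tau_M$ during these successes. Each decrease is counted for at most $M$ values of $k$, and the total decrease is at most $20\delta$. At most $M$ other events $C_k$ can occur. Therefore
$$\sum_k\Delta_k\mathbf 1_{C_k}\le20M3^M\sqrt n\,\delta+\frac{40M\delta}{\sqrt n}\le21M3^M\sqrt n\,\delta .$$
The expected distance traveled by the coordinate $t$ before $U$ is thus at most
$$\sqrt n\,E\sum_k\Delta_k\mathbf 1_{A_k}\le21M18^Mn\delta\le(K-1)\delta/4.$$
Here the claim is applied conditionally on the past and on $\Delta_k$, which its proof allows.

Reaching a stationary point requires $t$ to move by at least $(K-1)\delta$. By Markov's inequality, this happens by iteration $U$ with probability at most $1/4$. Adding $P(U<T_0)\le1/4$ completes the proof. $\square$

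To compare the theorems, fix any memory length $M_0$, and take $K=50\cdot36^{M_0}n$ and $x_0=((K+1)\delta,0)$. Then $G=3$ is admissible. The initialization in (4.5) satisfies the hypotheses of Theorem 5.2, and the one in (4.1) does so with high probability. On this instance, memory at most $M_0$ requires $e^{n/4}$ evaluations with probability at least $1/2$, under every stepsize rule. Theorem 4.5 gives a polynomial bound, and Theorem 4.6 gives $\widetilde{\mathcal O}(n^{11})$.

The same example shows that the upper bounds cannot hold for an arbitrary fixed $X_0$ with $\bar f=f(X_0)$. If $y_0=0$ and $\bar f=f(X_0)$, the first successful trial must be exceptional, whatever the value of $M$.

## 6 Conclusions and future work

A sufficiently long max-$M$ memory gives direct search polynomial complexity on all Lipschitz functions that are bounded below. No fixed memory length does so, even for convex functions. The memory lets the method undo its recent steps, and this approximate reversibility keeps the iterates from spending long where almost every trial fails.

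The parameters in our upper bounds are far from those used in practice. The least sufficient memory remains open: in high dimension, our results place it between logarithmic in $L/\epsilon$ and polynomial in $n$ and $L/\epsilon$. It is also open whether the dependence on $\epsilon$ can match that of gradient-estimation methods. Finally, Lemma 3.2 uses the Gaussian shift formula, so directions on the unit sphere need a further argument.

## Appendix A. The stepsize reduction at a single point

At a random point, one of a few prescribed scales is likely to offer a constant probability of descent. This is an elementary relative of quantitative differentiation [6].

**Lemma A.1.** Use the parameters (4.1). Let $Y=x+\sigma D$ and $\sigma'=\min\{\sigma,\bar\Delta\}$, and let $D'$ be an independent copy of $D$. With probability at least $1-2e^{-\ell}$, either $Y$ is stationary or there is $\tau\in\{\sigma'e^{-(2i+1)\ell}:0\le i<4\ell\}$ such that
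$$P\big(f(Y+\tau'D')\le f(Y)-c\tau'^2\mid Y\big)\ge1/8\qquad\text{for all }\tau'\in[\theta^{10\ell}\tau,\tau].$$

**Proof.** Put $s_i=\sigma'e^{-2i\ell}$ and $\tau_i=e^{-\ell}s_i$. Represent $Y$ as $x+\mathcal B(\sigma^2)$, where $\mathcal B$ is a standard Brownian motion. For $i\ge-1$, let $Z_i=x+\mathcal B(\sigma^2-s_{i+1}^2)$. Call $i\ge0$ *good* if
$$P\big(f(Z_i+\tau_iD')\le f(Z_i)\mid Z_i\big)\ge1/4 .$$

Given $Z_{-1},\dots,Z_{i-1}$, the point $Z_i$ is Gaussian with standard deviation at least $s_i/2$ in each coordinate. Shifting its law by $w$ changes it by at most $\|w\|/s_i$ in total variation. Hence the laws of $(Z_i,Z_i+\tau_iD')$ and of the swapped pair differ by at most $\sqrt ne^{-\ell}$.

It follows that $f(Z_i+\tau_iD')\le f(Z_i)$ has conditional probability at least $0.49$. So $i$ is good with conditional probability at least $1/4$. Except with probability $(3/4)^{4\ell}+4\ell e^{-2\ell}\le2e^{-\ell}$, some $i<4\ell$ is therefore good and satisfies $\|Y-Z_i\|\le\rho e^{-\ell}\tau_i$. Write $Z=Z_i$ and $\tau=\tau_i$.

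Let $Y$ be non-stationary. For $\|d\|\le\rho$, the point $Z+\tau d$ is within $\delta$ of $Y$. Let $v$ be the direction given by Lemma 3.1 at $Y$. The set
$$\{d:\|d\|\le\rho,\ f(Z)-\epsilon\tau/10<f(Z+\tau d)\le f(Z)\}$$
meets each line parallel to $v$ in a set of diameter at most $1/10$. Its Gaussian measure is thus at most $1/20$.

Consequently, with probability at least $1/4-1/20-e^{-2\ell}\ge1/8$, we have both $\|D'\|\le\rho$ and $f(Z+\tau D')\le f(Z)-\epsilon\tau/10$. For such $D'$ and for $\tau'\in[\theta^{10\ell}\tau,\tau]$,
$$f(Y+\tau'D')-f(Y)+c\tau'^2\le-\frac{\epsilon\tau}{10}+L\tau\big(2\rho e^{-\ell}+10\ell b\rho+Se^{-\ell}\big)\le0 .\qquad\square$$

**Proof of Lemma 4.1.** Apply Lemma A.1 to $X_0$ and, conditionally on the past, to each of the first $T$ trial points. Suppose that one of these points, $Y$, becomes an iterate and has a scale $\tau$ as in that lemma.

The reference value at $Y$ is at least $f(Y)$, and the first stepsize tried there exceeds $\tau$. To fall below $\theta^{10\ell}\tau$, the stepsize must pass through at least $10\ell$ failed trials in $[\theta^{10\ell}\tau,\tau]$. This has probability at most $(7/8)^{10\ell}\le e^{-\ell}$. Since $\theta^{10\ell}\tau\ge e^{-8\ell^2}\sigma'$, a union bound over the $T+1$ points proves the lemma. $\square$
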